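# The Limits of Relational Blocking: A Sharp Threshold for Latent Confounding in Skeletons with Few Short Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational blocking removes latent confounding by comparing units that are related to the same entity. In a hierarchy, it works however complex the confounder is. In this work, we ask how much of this guarantee survives when each unit is related to between two and $r$ entities, and two units share at most one entity. Suppose that every entity has a latent attribute with $K$ states. Let $\rho$ be the largest ratio of units to entities in any part of the skeleton, and let $C(P)$ be Wyner's common information of a finite, strictly positive distribution $P$ of treatment and outcome. We prove a sharp threshold at $\rho\,C(P)=\ln K$, assuming that the skeleton has few short cycles and that $K$ exceeds a fixed polynomial in the maximum degree and the logarithm of the number of entities. Below the threshold, a model with no causal effect reproduces the entire data set of a randomized experiment with distribution $P$, up to small total variation error. Above it, a blocking test detects the effect, given enough units. An example shows that the restriction on cycles cannot be dropped.

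## 1 INTRODUCTION

Relational data make it possible to control for some confounders without measuring them. Relational blocking [Rattigan et al., 2011] does this by grouping units that share an entity. Arbour et al. [2014] bring the idea to propensity score matching by using entity identifiers as covariates. They confine it to hierarchies, and assume that all latent confounders lie where such blocking can reach them.

To see what is at stake, consider testing whether smoking affects weight, with both recorded as $\pm1$. If the only confounder belongs to a user's hometown, two users per town are enough. With no effect, $(T_1-T_2)(Y_1-Y_2)$ is symmetric about zero for two users from the same town. A sign test is therefore valid for a confounder with any number of states.

Now suppose that employers also carry a latent attribute, and that no two users share both a town and an employer. Every latent value still affects many users, but the two attributes may interact. Could a better use of identifiers, degree variables, and aggregates restore the guarantee?

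We answer this question with a lower bound that applies to every procedure, and a test that matches it. When the skeleton has few short cycles and $K$ is not too small, confounders with $K$ states can be excluded only if some part of the data has about
$$\frac{\ln K}{C(P)}$$
units per entity. Below that density, adding more towns and employers does not help. For regular skeletons, this holds even if the latent attributes are known to be independent and identically distributed.

## 2 BACKGROUND

This section fixes the relational setting and recalls the information measure that determines the threshold.

### 2.1 RELATIONAL CONCEPTS

A *skeleton* consists of a set $V$ of $n$ entities and a family $E$ of $m\ge1$ units. We identify a unit with the set of entities related to it. For $r,\Delta\ge2$, an *$(r,\Delta)$-skeleton* satisfies three conditions:

1. Every unit has between $2$ and $r$ entities.
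2. Every entity lies in at most $\Delta$ units.
3. Two units share at most one entity.

Let $E[S]$ denote the units contained in $S\subseteq V$. The *density* is
$$\rho=\max_{\emptyset\ne S\subseteq V}|E[S]|/|S|\ \ge\ 1/r.$$
The skeleton is *regular* if all units have size $r$ and all entities have degree $\Delta$. In that case $\rho=\Delta/r$.

A *cycle* $\gamma$ is a cycle in the bipartite incidence graph of entities and units. Its length $|\gamma|$ is its number of units. We measure the presence of short cycles by
$$\Xi(z)=\sum_{\gamma}z^{|\gamma|}.$$

A *forest* is a set of units containing no cycle. Root each of its trees at an entity and sort the units by depth. Each unit then meets the union of its predecessors in at most one entity, and so has a new entity. Induction along this order gives three facts.

- **(F1)** If entities receive independent uniform elements of a finite abelian group, their sums over the units of the forest are independent and uniform.
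- **(F2)** If entities receive independent uniform names, the events that a unit contains two equal names are independent across the forest.
- **(F3)** Entities can be colored with $r$ colors so that no unit of the forest repeats a color.

### 2.2 LATENT CONFOUNDERS

Each unit has an observed treatment and outcome $X_e=(T_e,Y_e)$ in a finite set $\mathcal X=\mathcal T\times\mathcal Y$. A *model with $K$ states* has latent labels $L_v\in[K]$, with any joint distribution, and a *kernel* that maps multisets of labels to distributions on $\mathcal X$. Given the labels, the $X_e$ are independent, and $X_e$ is drawn from the kernel at the multiset $\{L_v:v\in e\}$. All units use the same kernel.

If state $k$ is recorded as the number $(r+1)^k$, the multiset is determined by its mean and size. The confounder therefore needs to act only through the `mean` aggregate and a degree variable.

A model is *null* if every value of its kernel is a product distribution. Treatment and outcome are then generated separately from the confounder, and there is no causal effect. A *test* is any function, possibly randomized, of the skeleton and the observations. It has *level $\alpha$ for $K$ states* if it rejects with probability at most $\alpha$ under every null model with $K$ states.

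Our main alternative is $P^{\otimes m}$. This is a randomized experiment in which $T_e$ is drawn from the marginal of $P$ and $Y_e$ from $P(\cdot\mid T_e)$.

### 2.3 COMMON INFORMATION

Write $D$ for relative entropy and $\mathrm{MI}(Q)$ for the mutual information of treatment and outcome under $Q$, both in nats. The common information of Wyner [1975] is
$$C(P)=\min\Big\{\sum_j\pi_jD(Q_j\|P)\ :\ \sum_j\pi_jQ_j=P,\ \text{each }Q_j\text{ a product}\Big\},$$
where $\pi$ ranges over finite probability vectors. The minimum is attained, and it is positive unless $P$ is a product.

## 3 THE LIMITS OF RELATIONAL BLOCKING

**Theorem 3.1.** *Fix $r\ge2$, $\varepsilon\in(0,1)$, and a strictly positive distribution $P$ that is not a product. There are $b,b',c>0$ such that the following hold for every $(r,\Delta)$-skeleton, every $K\ge2$, and every $\alpha\in(0,1/2)$.*

*(a) Suppose that $\rho\,C(P)\le(1-\varepsilon)\ln K$ and $K\ge(\Delta\log_2n)^b$. Then some null model with $K$ states and independent labels generates data within total variation distance $\Xi(K^{-c})$ of $P^{\otimes m}$. Hence every test of level $\alpha$ for $K$ states has power at most $\alpha+\Xi(K^{-c})$ against $P^{\otimes m}$. For a regular skeleton, $K\ge\Delta^b$ suffices, and the labels are also identically distributed.*

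*(b) Suppose that $\rho\,C(P)\ge(1+\varepsilon)\ln K$, and that $\rho$ is attained by a set containing $m'$ units, where $m'\ge b'\big(K^r\ln(m'+1)+1/\alpha\big)$. Then some test of level $\alpha$ for $K$ states has power at least $1-2\alpha$ against $P^{\otimes m}$.*

There are at most $n(r\Delta)^k$ cycles of length $k$. After enlarging $b$, we may assume $r\Delta\le K^{c/2}$. If no cycle is shorter than $(4/c)\log_Kn$, the error in (a) is then at most $2/n$. For $b$ large enough, regular graphs of logarithmic girth [Erdős and Sachs, 1963] give such skeletons with $K$ and $\Delta$ fixed and $n\to\infty$.

The threshold also holds for typical skeletons of the town and employer kind. In a *random crossed design*, each of $r$ entity classes independently partitions $m$ units uniformly at random. Class $i$ uses groups of size $d_i$, where $2\le d_i\le\Delta$. We discard every unit that shares two entities with another unit. The expected number discarded is bounded as $m\to\infty$.

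**Corollary 3.2.** *Fix $r,\varepsilon,P$ as above, and let $\rho_0=(\sum_i1/d_i)^{-1}$. There are $b,c>0$, depending only on $r,\varepsilon,P$, such that a random crossed design satisfies the following.*

*(a) Suppose that $\rho_0C(P)\le(1-\varepsilon)\ln K$ and $K\ge\Delta^b$. For every $m$, with probability at least $1-K^{-c}$ over the design, every test of level $\alpha$ for $K$ states has power at most $\alpha+K^{-c}$ against the randomized experiment.*

*(b) Suppose that $\rho_0C(P)>\ln K$. As $m\to\infty$ with the other parameters fixed, there are tests whose level for $K$ states tends to $0$ and whose power tends to $1$ in probability.*

**Example 3.3.** On $\{\pm1\}^2$, let $P_\tau(t,y)=(1+\tau ty)/4$ with $0<\tau<1$. This experiment has risk difference $\tau$. It is the equal mixture of the two products
$$Q_\pm(t,y)=(1\pm\sqrt\tau\,t)(1\pm\sqrt\tau\,y)/4.$$
Wyner [1975] showed that this mixture attains $C(P_\tau)$, which gives $C(P_\tau)=\tau+O(\tau^2)$. Since the mixture always has two components, Proposition 4.1 below gives lower-bound constants $b,c$ that do not depend on $\tau$. Thus, where the threshold applies and $(\ln K)/\rho$ is small, the smallest detectable risk difference is approximately $(\ln K)/\rho$.

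## 4 SIMULATING A CAUSAL EFFECT

We build the null model by letting each entity imitate the effect on a share of its units. Each imitation has a small error, and summing these errors over $n$ entities would give a useless bound. The construction therefore includes random shifts that make the errors cancel exactly on forests.

Given weights $a_v>0$, the *share* of $v$ in a unit $e$ is $a_v/\sum_{u\in e}a_u$. The *load* of $v$ is the sum of its shares.

**Proposition 4.1.** *For $r,q\ge2$ and $\varepsilon\in(0,1)$, there are $b,c>0$ with the following property. Let $P=\frac1q\sum_{w\in\mathbb Z_q}Q_w$ be strictly positive, with each $Q_w$ a product, and put $\bar D=\frac1q\sum_wD(Q_w\|P)$. Let an $(r,\Delta)$-skeleton have weights with at most $H$ distinct values and all loads at most $\lambda$. If*
$$\lambda\bar D\le(1-\varepsilon)\ln K\qquad\text{and}\qquad K\ge(\Delta H)^b,$$
*then some null model with $K$ states is within total variation distance $\Xi(K^{-c})$ of $P^{\otimes m}$. Its labels are independent, and identically distributed among entities of equal weight.*

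### 4.1 CONSTRUCTION

Choose $s\in(0,1]$ with $(1+s)q^s(1-\varepsilon)\le1-3\varepsilon/4$. Set
$$J=\lfloor K^{\varepsilon/10}\rfloor,\qquad M=\lfloor K^{1-\varepsilon/2}\rfloor,\qquad\theta=(r\Delta)^3K^{-s\varepsilon/10}.$$
Take $b$ large enough that $Hq\le K^{\varepsilon/5}$, $q\Delta\le J$, and $\theta\le1$.

The label of $v$ consists of its weight and five independent uniform variables:

- a *name* $N_v$, a *selector* $S_v$, and an *index* $I_v$, each in $\mathbb Z_J$;
- a *shift* $R_v\in\mathbb Z_q$;
- a *message* $M_v\in[M]$.

This uses at most $HJ^3qM\le K$ states. Write $S_e,I_e,R_e$ for the sums of the corresponding variables over $v\in e$. Call $e$ *tied* if two of its entities have the same name.

If $e$ is not tied, order its entities by name and cut $\{0,\dots,J-1\}$ into consecutive intervals, one for each entity. Rounding up $J$ times the cumulative shares gives each entity an interval of length at most $J$ times its share, plus one. The *owner* of $e$ is the entity whose interval contains $S_e$.

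For a table $g:[M]\times\mathbb Z_J\to\mathbb Z_q$ to be chosen below, put
$$W_e=\begin{cases}g(M_{\mathrm{owner}(e)},I_e)+R_e&\text{if $e$ is not tied,}\\ R_e&\text{if $e$ is tied.}\end{cases}$$
Draw $X_e$ from $Q_{W_e}$. Since $W_e$ is a function of the multiset of labels, this is a null model. For the analysis, we assign each tied unit to a fixed one of its entities as owner.

Let $\omega$ collect all label components other than the messages. It determines the set $E_u$ of units owned by each $u$. Put $\phi(x\mid w)=Q_w(x)/P(x)$ and
$$Z_u(\omega,x)=\mathbb E_{M_u}\prod_{e\in E_u}\phi(x_e\mid W_e),\qquad\delta_u(\omega)=\|Z_u(\omega,\cdot)-1\|.$$
Norms in this section are in $L^1(P^{\otimes m})$. Given $\omega$, the $Z_u$ are probability densities depending on disjoint sets of coordinates, so $\delta_u\le2$. The likelihood ratio of the null model to $P^{\otimes m}$ is
$$Z(x)=\mathbb E_\omega\prod_{u\in V}Z_u(\omega,x).$$

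### 4.2 THE ERROR AT ONE ENTITY

The next lemma adapts the soft covering argument [Wyner, 1975, Hayashi, 2006, Cuff, 2013].

**Lemma 4.2.** *The table $g$ can be chosen so that, for every entity $u$ and all names under which no unit containing $u$ is tied,*
$$\mathbb E[\delta_u\mid\text{names}]\le\theta_0:=\Delta^3/J+8\Delta K^{-s\varepsilon/8}.$$

*Proof.* Let $\psi=\mathbb E\,\phi(X\mid W)^{1+s}$, where $X\sim P$ and $W$ is independent and uniform. Since $0\le\phi\le q$ and $\mathbb E\phi=1$, we have $1\le\psi\le q$. For $0\le z\le q$,
$$z^{1+s}-1-(1+s)(z-1)\le s(1+s)q^s\,(z\ln z-z+1).$$
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy the same inequality. Taking expectations gives
$$\psi-1\le s(1+s)q^s\bar D.\tag{1}$$

Let $\epsilon_k(g)$ be the expected $\ell^1$ distance between $P^{\otimes k}$ and
$$\frac1M\sum_{\mu=1}^M\ \bigotimes_{i=1}^kQ_{g(\mu,I_i)+R_i},$$
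where the $I_i$ and $R_i$ are independent and uniform. We bound its mean over a uniformly random table, for $1\le k\le\Delta$. Repeated indices have probability at most $\Delta^2/(2J)$, and so contribute at most $\Delta^2/J$.

With distinct indices, the likelihood ratio at a fixed $x\in\mathcal X^k$ is the average of $M$ independent copies of $\xi=\prod_i\phi(x_i\mid W_i)$, where the $W_i$ are independent and uniform. We have $\mathbb E\xi=1$. Put $t=M^{-s}\,\mathbb E\xi^{1+s}$. The average of the parts $\xi1\{\xi\le M\}$ has standard deviation at most $\sqrt t$. The average of the remaining parts has mean absolute deviation at most $2t$. The expected absolute error is therefore at most $\min(2,\sqrt t+2t)\le3\sqrt t$.

Averaging over $x\sim P^{\otimes k}$ and using Jensen's inequality,
$$\mathbb E_g\,\epsilon_k(g)\le B_k:=\Delta^2/J+3\sqrt{\psi^k/M^s}.$$
Hence some table has $\sum_{k=1}^{\Delta}\epsilon_k(g)/B_k\le\Delta$. Fix this table. Then $\epsilon_k(g)\le\Delta B_k$ for all $0\le k\le\Delta$, since $\epsilon_0=0$.

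The units containing $u$ form a forest. Given the names, (F1) shows that their selectors, indices, and shifts are independent and uniform. So $u$ owns these units independently, it owns at most $\lambda+\Delta/J$ in expectation, and the mean of $\delta_u$ given $E_u$ is $\epsilon_{|E_u|}(g)$. By (1),
$$\mathbb E\big[\psi^{|E_u|}\mid\text{names}\big]\le\exp\big((\psi-1)(\lambda+\Delta/J)\big)\le3K^{s(1-3\varepsilon/4)}.$$
Also $M^{-s}\le2K^{-s(1-\varepsilon/2)}$. Jensen's inequality and $3\sqrt6<8$ finish the proof. □

### 4.3 CANCELLATION ON FORESTS

Call $A\subseteq V$ *acyclic* if the units that meet $A$ form a forest. Every singleton is acyclic.

**Lemma 4.3.** *If $A$ is nonempty and acyclic, then*

*(i) $\mathbb E_\omega\prod_{u\in A}(Z_u(\omega,x)-1)=0$ for every $x$;*

*(ii) $\mathbb E_\omega\prod_{u\in A}\delta_u\le2^{|A|}\theta^{|A|/r}$.*

*Proof.* (i) Let $A'\subseteq A$, and condition on all label components except the shifts. The units owned by members of $A'$ are then fixed, and they form a forest. By (F1), their variables $W_e$ are independent and uniform. Since $\phi(x_e\mid w)$ averages to $1$ over $w$, we get $\mathbb E_\omega\prod_{u\in A'}Z_u=1$. Expanding the product in (i) gives $\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}=0$.

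(ii) By (F3), there is $A'\subseteq A$ with $|A'|\ge|A|/r$ such that no unit contains two members of $A'$. Given the names, $\delta_u$ depends only on $(S_e,I_e,R_e)$ for $e\ni u$. By (F1), the variables $\delta_u$ for $u\in A'$ are conditionally independent.

The conditional mean of $\delta_u$ is at most $\theta_0+2t_u$, where $t_u$ indicates that some unit containing $u$ is tied. By (F2), these indicators are independent over $A'$, and each has mean at most $r^2\Delta/(2J)$. Therefore
$$\mathbb E\prod_{u\in A'}\delta_u\le(\theta_0+r^2\Delta/J)^{|A'|}\le\theta^{|A'|}.$$
The last step uses $J\ge K^{\varepsilon/10}/2$ and $2\Delta^3+8\Delta+2r^2\Delta\le(r\Delta)^3$. Bound each remaining factor by $2$. □

### 4.4 THE ERROR ON THE WHOLE SKELETON

*Proof of Proposition 4.1.* Let $\mathrm{nb}(u)$ consist of $u$ and all entities that share a unit with it. Then $Z_u$ depends on $\omega$ only through $\mathrm{nb}(u)$. Call two entities *adjacent* if their sets $\mathrm{nb}$ intersect. Each entity is adjacent to at most $(r\Delta)^2$ others.

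Expand
$$\prod_{u\in V}Z_u=\sum_{U\subseteq V}\ \prod_{u\in U}(Z_u-1).$$
We group the nonempty sets $U$ by a search that queries membership in $U$, using a fixed order on $V$:

1. Query entities in order until a member of $U$ is found. Let $A$ consist of that member.
2. While $A$ is acyclic and some unqueried entity is adjacent to a member of $A$, query the first such entity. Add it to $A$ if it belongs to $U$.

Let $F$ be the set of entities never queried. The sets that produce the same run are exactly those with $A\subseteq U\subseteq A\cup F$. In particular, the final set $A$ determines the run, and we may write $F=F(A)$. Summing within each group gives
$$Z-1=\sum_A\mathbb E_\omega\Big[\prod_{u\in A}(Z_u-1)\prod_{v\in F(A)}Z_v\Big],\tag{2}$$
where $A$ ranges over the possible final sets.

Suppose that $A$ is acyclic. Then no member of $F(A)$ is adjacent to a member of $A$. For fixed $x$, the two products in (2) are independent, so the term vanishes by Lemma 4.3(i).

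Suppose that $A$ is not acyclic, and put $k=|A|\ge2$. Given $\omega$, all factors depend on disjoint sets of coordinates, and each $Z_v$ has norm $1$. Removing the last entity added to $A$ leaves an acyclic set. By Lemma 4.3(ii), the norm of the term is at most
$$\mathbb E_\omega\prod_{u\in A}\delta_u\le2^k\theta^{(k-1)/r}\le\big(2\theta^{1/(2r)}\big)^k.\tag{3}$$

To count these sets, assign to $A$ a shortest cycle $\gamma$ among the units that meet $A$. No entity lies in three units of $\gamma$. If such an entity were on $\gamma$, it would give a chord. Otherwise, it would close a shorter cycle with the shortest of the three arcs between those units. Every unit of $\gamma$ meets $A$, so $k\ge|\gamma|/2$.

The set $A$ is connected under adjacency and contains one of the at most $r$ entities of a fixed unit of $\gamma$. A connected set of size $k$ can be specified by a walk of length $2(k-1)$ around a spanning tree. Thus at most $r(r\Delta)^{4k}$ sets of size $k$ are assigned to $\gamma$.

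Put $\zeta=2r(r\Delta)^4\theta^{1/(2r)}$ and $c=s\varepsilon/(80r)$. For $b$ large enough, $\zeta\le K^{-2c}\le1/2$. By (2) and (3), the total variation distance is
$$\tfrac12\|Z-1\|\le\frac12\sum_\gamma\sum_{k\ge|\gamma|/2}\zeta^k\le\sum_\gamma\zeta^{|\gamma|/2}\le\Xi(K^{-c}).\qquad\square$$

### 4.5 CHOOSING THE MIXTURE AND THE WEIGHTS

It remains to bring $\bar D$ close to $C(P)$ and $\lambda$ close to $\rho$.

**Lemma 4.4.** *Let $P$ be strictly positive and not a product, and let $\eta>0$. For some $q$, $P$ is an equal mixture of $q$ products with $\bar D\le(1+\eta)C(P)$.*

*Proof.* Let $(\pi_j,Q_j)_{j\le j_0}$ attain $C(P)$. For a small $\nu>0$, take $\lfloor(1-\nu)q\pi_j\rfloor$ copies of each $Q_j$ and subtract them from $qP$. The remainder is a matrix $\mu\ge\nu qP$ with integer total mass at most $\nu q+j_0$. For large $q$, all its entries are at least $1$.

Let $f(t)$ be the fractional part of the mass of row $t$. The matrix with entries $f(t)/|\mathcal Y|$ has rank at most one and integer mass, so it is a sum of copies of one product distribution. Subtracting it from $\mu$ leaves nonnegative rows with integer masses. Each such row is a sum of copies of a distribution with constant treatment, which is a product.

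We have written $qP$ as a sum of $q$ products. Every distribution has divergence at most $\ln(1/\min P)$ from $P$. Hence $\bar D\le C(P)+(\nu+j_0/q)\ln(1/\min P)$. Take $\nu$ small and then $q$ large. □

The next argument follows the level-set analysis of proportional allocation [Agrawal et al., 2018].

**Lemma 4.5.** *For $\eta\in(0,1)$, every $(r,\Delta)$-skeleton has weights with $O_{r,\eta}(\log\Delta\,\log n)$ distinct values and all loads at most $(1+\eta)^3\rho$.*

*Proof.* Use weights $(1+\eta)^{-h_v}$, starting from $h=0$. While some load exceeds $(1+\eta)^3\rho$, increase the corresponding $h_v$ by one. This divides that load by at most $1+\eta$ and decreases no other load. So every entity with $h_v\ge1$ always has load at least $(1+\eta)^2\rho$.

Let $k$ be the least integer with $\Delta(1+\eta)^{-k}\le\eta/r$, and let $V_j=\{v:h_v\ge j\}$. If $v\in V_{j+k}$ lies in a unit not contained in $V_j$, its share there is at most $(1+\eta)^{-k}$. Summing the loads over $V_{j+k}$ gives, for $j\ge0$,
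$$(1+\eta)^2\rho\,|V_{j+k}|\le\rho\,|V_j|+\eta\rho\,|V_{j+k}|.$$
Thus $|V_j|\ge(1+\eta)|V_{j+k}|$ at all times, and every $h_v$ stays below $k(1+\log_{1+\eta}n)$. The process therefore stops, with the stated number of values. □

*Proof of Theorem 3.1(a).* Choose $\eta\in(0,1)$ with $(1+\eta)^4(1-\varepsilon)\le1-\varepsilon/2$. Lemmas 4.4 and 4.5 give $\lambda\bar D\le(1-\varepsilon/2)\ln K$, with $H$ at most a fixed power of $\Delta\log_2n$. Apply Proposition 4.1 with $\varepsilon/2$. For a regular skeleton, equal weights give $H=1$ and $\lambda=\rho$. □

## 5 A MATCHING TEST

The test blocks on every candidate assignment of latent states, and rejects if none of them explains the dependence. We allow the alternative to have a latent confounder of its own, with $K_0\ge1$ states.

For $\ell\in[K]^V$ and $\ell'\in[K_0]^V$, divide the units into blocks according to the multiset $\{(\ell_v,\ell'_v):v\in e\}$. There are at most $(KK_0+1)^r$ blocks. Let block $z$ have size $m_z$ and empirical distribution $\hat P_z$. Define
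$$G(\ell,\ell')=\sum_zm_z\,\mathrm{MI}(\hat P_z),\qquad\Lambda=|\mathcal X|(KK_0+1)^r\ln(m+1)+\ln(1/\alpha).$$
The test rejects if
$$\min_\ell\max_{\ell'}G(\ell,\ell')>n\ln K_0+\Lambda.$$

Its power is described by a Lagrangian form of the relaxed common information [Gastpar and Sula, 2019]. For $\beta>0$ and strictly positive $P$, let
$$C_\beta(P)=\min\Big\{\sum_j\pi_j\big[D(Q_j\|P)+\beta\,\mathrm{MI}(Q_j)\big]:\sum_j\pi_jQ_j=P\Big\},$$
where the $Q_j$ are arbitrary distributions on $\mathcal X$.

We have $C_\beta(P)\uparrow C(P)$ as $\beta\to\infty$. Clearly $C_\beta(P)\le C(P)$. By Carathéodory's theorem, there are minimizers with $|\mathcal X|+1$ components, and they satisfy $\sum_j\pi_j\mathrm{MI}(Q_j)\le C(P)/\beta$. A subsequence converges to a mixture of products with cost at most $\lim_\beta C_\beta(P)$.

**Proposition 5.1.** *The test has level $\alpha$ for $K$ states. Consider any model with $K_0$ states, fixed labels $\ell^*$, and a strictly positive kernel, and let $P_e$ be the distribution of $X_e$. The test has power at least $1-2\alpha$ against this model if, for some $\beta>0$,*
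$$\sum_eC_\beta(P_e)>n(\ln K+\beta\ln K_0)+(1+\beta)\Lambda+\sigma\sqrt{m/\alpha},\tag{4}$$
*where $\sigma$ depends only on $\beta$ and the kernel.*

*Proof.* We use two bounds from the method of types [Cover and Thomas, 2006, Section 11.1]. A sample of size $k$ has at most $(k+1)^{|\mathcal X|}$ possible empirical distributions. Under $P^{\otimes k}$, the empirical distribution $Q$ has probability at most $\exp(-kD(Q\|P))$. So, for fixed blocks and independent observations with distribution $P_z$ in block $z$,
$$\Pr\Big[\sum_zm_zD(\hat P_z\|P_z)>t+\Lambda\Big]\le\alpha\exp(-t).\tag{5}$$

Under a null model, condition on the true labels $\ell$. For every $\ell'$, each $P_z$ is a product, and so $\mathrm{MI}(\hat P_z)\le D(\hat P_z\|P_z)$. Apply (5) with $t=n\ln K_0$ and take a union bound over $\ell'$. This proves the level.

For the power, let $P$ be a value of the kernel. The number $C_\beta(P)$ is the value at $P$ of the lower convex envelope of $Q\mapsto D(Q\|P)+\beta\,\mathrm{MI}(Q)$. Since $P$ is interior to the simplex, a supporting hyperplane gives $f_P:\mathcal X\to\mathbb R$ with
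$$\mathbb E_Pf_P=C_\beta(P),\qquad\mathbb E_Qf_P\le D(Q\|P)+\beta\,\mathrm{MI}(Q)\quad\text{for all }Q.$$
Let $\sigma^2$ be the largest of the variances $\mathrm{Var}_P(f_P)$. The distribution $P_e$ is constant on each block of $(\ell,\ell^*)$. Hence, for every $\ell$,
$$\sum_ef_{P_e}(X_e)\le\sum_zm_zD(\hat P_z\|P_z)+\beta\,G(\ell,\ell^*).$$

By Chebyshev's inequality, with probability at least $1-\alpha$ the left side is at least $\sum_eC_\beta(P_e)-\sigma\sqrt{m/\alpha}$. By (5), with probability at least $1-\alpha$ the sum on the right is at most $n\ln K+\Lambda$ for all $\ell$. On both events, (4) gives $G(\ell,\ell^*)>n\ln K_0+\Lambda$ for all $\ell$, and the test rejects. □

*Proof of Theorem 3.1(b).* Apply the test with $K_0=1$ to a densest part, which has $m'$ units and $m'/\rho$ entities. Choose $\beta$ with $C_\beta(P)>C(P)/(1+\varepsilon)$. Then $m'C_\beta(P)-(m'/\rho)\ln K$ is at least a positive constant times $m'$. For large $b'$, this exceeds the remaining terms in (4). □

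## 6 RANDOM AND CLUSTERED SKELETONS

### 6.1 RANDOM CROSSED DESIGNS

*Proof of Corollary 3.2.* We count cycles before any units are discarded. A cycle of length $k\ge2$ is specified by a sequence of $k$ distinct units and the classes of the entities joining consecutive units. There are at most $(mr)^k$ choices. Consecutive joining entities have different classes, so the pairs of units assigned to any one class are disjoint.

The probability that $j$ given disjoint pairs each fall within a group of one class is at most
$$\prod_{i=0}^{j-1}\frac{\Delta}{m-2i-1}\le\Big(\frac{6\Delta}{m}\Big)^j.$$
Here we used $m-2i-1\ge\frac12\sqrt{(m-2i)(m-2i-1)}$ and $m!/(m-2j)!\ge(m/3)^{2j}$. The expected number of cycles of length $k$ is therefore at most $(6r\Delta)^k$. The case $k=2$ bounds the expected number of discarded units.

(a) Give the entities of class $i$ weight $1/d_i$. All loads are at most $\rho_0$, and $H\le\Delta$. Lemma 4.4 and Proposition 4.1 give a null model with error at most $\Xi(K^{-c})$. Enlarge $b$ so that $6r\Delta\le K^{c/4}$. Then
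$$\mathbb E\,\Xi(K^{-c})\le\sum_{k\ge3}K^{-3ck/4}\le K^{-2c},$$
and Markov's inequality gives the claim.

(b) There are $m/\rho_0$ entities, and $m-o(m)$ units remain with probability tending to one. Apply Proposition 5.1 with $K_0=1$, $\alpha=m^{-1/2}$, and $\beta$ such that $\rho_0C_\beta(P)>\ln K$. □

### 6.2 CLUSTERED DESIGNS

Short cycles can make an arbitrarily weak effect detectable. A $d\times d$ *grid* has one unit for each cell and one entity for each row and column. It is regular, with $\rho=d/2$.

**Proposition 6.1.** *Let treatment and outcome be binary, and let $P$ not be a product. On $N$ disjoint $d\times d$ grids with $K<2^{d/2}$, there is a test of level $\alpha$ for $K$ states whose power against $P^{\otimes m}$ tends to $1$ as $N\to\infty$.*

*Proof.* View a distribution on one grid as a $2^{d^2}\times2^{d^2}$ matrix, indexed by the treatment vector and the outcome vector. Let $\hat B$ be the empirical matrix of the $N$ grids. Reject if its least singular value exceeds $(\alpha N)^{-1/2}$.

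Under a null model, condition on all labels. Each grid then has one of at most $K^{2d}<2^{d^2}$ distributions, each of rank one. Thus $\mathbb E\hat B$ is singular. Independence of the grids gives $\mathbb E\|\hat B-\mathbb E\hat B\|_F^2\le1/N$, and Markov's inequality proves the level.

Under the alternative, $\hat B$ converges to a Kronecker power of the invertible matrix $P$, so the power tends to $1$. □

Take $P=P_\tau$ with $\tau$ small, $d$ large, and $K=\lfloor2^{d/4}\rfloor$. The hypotheses of Theorem 3.1(a) for regular skeletons hold, yet the effect is detected. The dependence of that theorem on cycles is therefore necessary.

## 7 RELATED WORK

The closest work is that of Rattigan et al. [2011] and Arbour et al. [2014], who control latent confounders by blocking within hierarchies. Jensen et al. [2019] study this operation further as object conditioning. Hoshino and Yanagi [2024] estimate dyadic treatment effects with unknown confounders in dense networks. Ejaz and Bareinboim [2026] give graphical identification criteria for relational causal models. To our knowledge, no earlier work gives a sharp limit on the entity-level confounding that can be excluded in sparse, non-hierarchical data.

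Geiger et al. [2014] infer effects from prior bounds on the strength of confounding. Kocaoglu et al. [2020] use common entropy and support size to rule out simple confounders that are drawn afresh for each observation. Proposition 6.1 applies their support-size idea to a whole cluster. In Theorem 3.1, latent values are shared among overlapping sets of units, and only one network is observed.

Wyner [1975] showed that $C(P)$ is the rate of common randomness needed to simulate $P^{\otimes m}$ approximately, and Yu and Tan [2018] prove a strong converse. Proposition 5.1 is a converse of this kind, made uniform over unknown kernels. The classical simulation theorem does not yield our lower bound, because it lets every coordinate read one long message. Here a unit reads at most $r$ labels, and a label reaches at most $\Delta$ units. Simulating exactly at each entity would also miss the threshold, since exact simulation of $P_\tau$ needs a strictly larger rate [Yu and Tan, 2020]. The cancellation in Section 4 is what attains Wyner's rate.

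Indistinguishability of latent labels from noise is also studied for stochastic block models [Mossel et al., 2015, Lelarge et al., 2015, Banks et al., 2016]. Those results concern prescribed kernels, whereas we optimize over all kernels with no causal effect. The expansion (2) is in the spirit of cluster expansions [Kotecký and Preiss, 1986], with each cluster stopped at its first cycle.

## 8 FUTURE WORK

Our lower bound requires $K$ to exceed a polynomial in the degree, and we have not determined the threshold for smaller $K$. We also do not cover skeletons in which many pairs of units share several entities, as can happen in check-in data. Proposition 6.1 shows that such a generalization must depend on more than density. Finally, the test in Section 5 searches over exponentially many labelings. We do not know whether a polynomial-time test reaches the same threshold.

## 9 CONCLUSIONS

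In a hierarchy, two units per entity suffice to test for an effect against latent confounders of any complexity. This guarantee does not extend to the crossed and many-to-many skeletons studied here. With few short cycles and sufficiently large $K$, excluding confounders with $K$ states requires asymptotically $(\ln K)/C(P)$ units per entity, and a blocking test attains this rate given enough units. No choice of identifiers, aggregation functions, or matching method can improve the leading constant.

## References

S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *International Conference on Machine Learning*, 2018.

D. Arbour, K. Marazopoulou, D. Garant, and D. Jensen. Propensity score matching for causal inference with relational data. In *UAI 2014 Workshop on Causal Inference: Learning and Prediction*, 2014.

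J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *Conference on Learning Theory*, 2016.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

P. Cuff. Distributed channel synthesis. *IEEE Transactions on Information Theory*, 59(11), 2013.

A. Ejaz and E. Bareinboim. Relational structural causal models. arXiv:2606.14892, 2026.

P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12, 1963.

M. Gastpar and E. Sula. Relaxed Wyner's common information. In *IEEE Information Theory Workshop*, 2019.

P. Geiger, D. Janzing, and B. Schölkopf. Estimating causal effects by bounding confounding. In *Uncertainty in Artificial Intelligence*, 2014.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52(4), 2006.

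T. Hoshino and T. Yanagi. Estimating dyadic treatment effects with unknown confounders. arXiv:2405.16547, 2024.

D. Jensen, J. Burroni, and M. Rattigan. Object conditioning for causal inference. In *Uncertainty in Artificial Intelligence*, 2019.

M. Kocaoglu, S. Shakkottai, A. G. Dimakis, C. Caramanis, and S. Vishwanath. Applications of common entropy for causal inference. In *Advances in Neural Information Processing Systems*, 2020.

R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103, 1986.

M. Lelarge, L. Massoulié, and J. Xu. Reconstruction in the labeled stochastic block model. arXiv:1502.03365, 2015.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

M. J. Rattigan, M. Maier, and D. Jensen. Relational blocking for causal discovery. In *AAAI Conference on Artificial Intelligence*, 2011.

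A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

L. Yu and V. Y. F. Tan. Wyner's common information under Rényi divergence measures. *IEEE Transactions on Information Theory*, 64(5), 2018.

L. Yu and V. Y. F. Tan. On exact and ∞-Rényi common informations. *IEEE Transactions on Information Theory*, 66(6), 2020.
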